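\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem}
\newtheorem{notation}{Notation}

\newcommand{\cc}{\hat{c}}
\newcommand{\rr}{\hat{r}}
\newcommand{\rs}{r_*}
\newcommand{\ls}{\lambda_*}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{The Exact Ratio of Revenues Between Bundling and\\ Uniform Item Pricing for Subadditive and Matroid Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two ways of selling $k$ independent items to a single buyer: posting one price for the whole bundle, and posting one common price per item. For an additive buyer with i.i.d.\ values, Kupfer \cite{kupfer} showed that the worst-case ratio of the two revenues is $0.5596\ldots$. We determine the worst-case ratio over all monotone subadditive valuations, with no assumption that the items are identically distributed. It equals $1/(\lambda+e^{-\lambda})=0.5361\ldots$, where $\lambda>0$ solves $e^{\lambda}=2(1+\lambda)$. For buyers who are additive subject to a matroid constraint, we show that the worst-case ratio is exactly Kupfer's constant. That constant fails for some submodular buyers. It also fails for some additive buyers with i.i.d.\ values if the bundle is compared with the optimal mechanism.
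\end{abstract}

\section{Introduction}

A seller has $k$ items and faces one buyer. The buyer's private information is independent across the items, and the seller knows only its distribution. When $k=1$ a posted price is optimal, by Myerson's theorem \cite{myerson}. When $k>1$ there are two obvious ways to go on using a single price. It can be charged for the bundle of all the items, or it can be charged for each item that the buyer takes. We write $BRev$ and $URev$ for the best revenues of the two methods, and $Rev$ for the optimal revenue over all mechanisms.

For an additive buyer with i.i.d.\ values, $URev$ is the usual revenue $SRev$ from selling separately. In this case Hart and Nisan \cite{hn} proved that $BRev\geq SRev/4$. Kupfer \cite{kupfer} then found the exact worst-case ratio $\rr=0.5596\ldots$, by reducing the question to one about binomial distributions. In the same case Li and Yao \cite{ly} proved that $BRev$ is a constant fraction of $Rev$. Huang \cite{huang} used Kupfer's theorem to obtain the fraction $1/3.432$, and Giannakopoulos and Hahn \cite{gh} obtained $0.4$. For items that are not identically distributed, $BRev/SRev$ can be close to $1/k$ \cite{hn}, but such examples need many different item prices.

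The standard model for a buyer who is not additive is that of subadditive valuations over independent items, due to Rubinstein and Weinberg \cite{rw}. They showed that the better of bundling and item pricing earns a constant fraction of $Rev$, extending the additive result of \cite{bilw}. Their analysis uses concentration inequalities that lose constant factors. We solve Kupfer's problem exactly in this model, with $URev$ as the benchmark. Giving up both additivity and identical distributions turns out to cost less than $2.4$ percentage points.

\begin{theorem}\label{thm:sub}
Let $\rs=0.5361\ldots$ be the constant defined in the next section. For every $k\geq1$ and every buyer with a monotone subadditive valuation over $k$ independent items,
\[BRev\geq \rs\, URev.\]
For every $\epsilon>0$ there is a buyer with a symmetric XOS valuation over i.i.d.\ items for whom $BRev<(\rs+\epsilon)URev$.
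\end{theorem}

If the departure from additivity comes from a matroid constraint, it costs nothing.

\begin{theorem}\label{thm:mat}
For every $k\geq1$ and every buyer who has independent item values and is additive subject to a matroid constraint,
\[BRev\geq \rr\, URev.\]
\end{theorem}

Kupfer's example shows that Theorem \ref{thm:mat} is tight. If the buyer is additive subject to a constraint and all item values lie in $\{0,1\}$, a uniform price extracts the whole welfare, so $URev=Rev$. For such buyers we therefore obtain the exact guarantee of bundling against the \emph{optimal} mechanism: it is $\rr$ for matroid constraints and $\rs$ for arbitrary downward-closed constraints.

Our last result rules out two further extensions of the constant $\rr$.

\begin{theorem}\label{thm:lim}
(a) There is a buyer with a monotone submodular valuation over independent items for whom $BRev<0.558\,URev$.

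(b) There is an additive buyer with i.i.d.\ values for whom $BRev<\rr\, Rev$.
\end{theorem}

The margin in (b) is extremely small; its purpose is to show that $\rr$ is not the worst-case value of $BRev/Rev$ for i.i.d.\ additive values. We do not determine that value, nor the worst case of $BRev/URev$ for submodular or gross substitutes buyers.

In the proofs, the binomial variable of \cite{kupfer} is replaced by a configuration function in the sense of Talagrand \cite{tal95}. Such functions satisfy exponential tail bounds of Poisson type \cite{blm}, but an exact revenue ratio requires a comparison of the tail probabilities themselves. We derive one from a boundary inequality of the kind studied in \cite{margulis,tal93,bg}, which we prove in full. Its induction on the coordinates is modelled on Bobkov's \cite{bobkov}. This comparison cannot by itself give a constant better than $\rs$. For Theorem \ref{thm:mat} we add a replacement argument, which removes the collinear triples of the matroid and returns us to sums of independent Bernoulli variables. The use of the Anderson--Samuels inequality for those sums, and the method of checking a table of segments at their end points, come from \cite{kupfer}.

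\section{Notation and Preliminaries}

The buyer's type is $X=(X_1,\dots,X_k)$, where the $X_i$ are independent and take values in arbitrary measurable spaces. A buyer of type $x$ has a value $v(x,S)\geq0$ for each $S\subseteq[k]$. As in \cite{rw}, this value is a measurable function of $(x_i)_{i\in S}$ alone, $v(x,\emptyset)=0$, and $v(x,\cdot)$ is monotone and subadditive. The valuation is \emph{XOS} if each $v(x,\cdot)$ is a maximum of nonnegative additive functions. The buyer is \emph{additive subject to} a downward-closed family $\mathcal I$ if the $x_i$ are nonnegative numbers and
\[v(x,S)=\max\Big\{\sum_{i\in I}x_i:\ I\subseteq S,\ I\in\mathcal I\Big\}.\]
The constraint is a \emph{matroid constraint} if $\mathcal I$ is the family of independent sets of a matroid. The two revenues are as follows.
\begin{itemize}
\item $BRev=\sup_{t>0}t\,\PP(v(X,[k])\geq t)$.
\item $URev=\sup_{p>0}p\,\EE|D_p|$, where $D_p$ is a largest set maximizing $v(X,S)-p|S|$.
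\end{itemize}

Suppose that for each $x$ some subsets of $[k]$, including $\emptyset$, are called \emph{good}. Suppose that subsets of good sets are good, and that whether $S$ is good depends only on $(x_i)_{i\in S}$. The largest size $f$ of a good set for $X$ is called a \emph{configuration function}. Let $f_i$ be the largest size of a good set that avoids $i$. Then $f_i$ does not depend on $X_i$, and $f-f_i\in\{0,1\}$. Also $\sum_i(f-f_i)\leq f$, since $f_i<f$ only if $i$ lies in every largest good set. The Efron--Stein inequality $\operatorname{Var}f\leq\sum_i\EE(f-f_i)^2$ (see \cite[Chapter 3]{book}) therefore gives
\begin{equation}\label{eq:var}
\operatorname{Var}f\leq\EE f.
\end{equation}

\begin{notation}
$N_x$ is a Poisson variable with mean $x$, and $h_d(x)=\PP(N_x\geq d)$; thus $h_d=1$ for $d\leq0$. We use the following constants.
\begin{enumerate}
\item $\cc=2.6556\ldots$ is the positive solution of $2h_2(x)=3h_3(x)$, and $\rr=2h_2(\cc)/\cc=0.5596\ldots$, as in \cite{kupfer}.
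\item $\ls=1.6783\ldots$ is the solution of $h_2(x)=1/2$, and $\rs=1/(\ls+e^{-\ls})=1/1.8650\ldots$.
\end{enumerate}
\end{notation}

Note that $h_d'(x)=e^{-x}x^{d-1}/(d-1)!$ for $d\geq1$, so $h_d$ is concave on $[d-1,\infty)$. Since $(d+1)h_{d+1}(x)\leq xh_d(x)$, we have
\[\max_{d\geq1}dh_d(\cc)=\rr\cc=1.4863\ldots,\qquad \max_{d\geq4}dh_d(\cc)=4h_4(\cc)<1.11.\]

\section{Upper Bound}

This section gives the examples. The first shows that Theorem \ref{thm:sub} is tight.

\begin{restated}
For every $\epsilon>0$ there is a buyer with a symmetric XOS valuation over i.i.d.\ items for whom $BRev<(\rs+\epsilon)URev$.
\end{restated}

\begin{proof}
Let $X_i\in\{0,1\}$ with $\PP(X_i=1)=\ls/k$, and let $v(x,S)=\max(1,\sum_{i\in S}x_i)$ for $S\neq\emptyset$. This valuation is XOS. Put $Y=\sum_iX_i$. At any item price in $(0,1)$ the buyer takes $\max(1,Y)$ items, so
\[URev\geq\ls+(1-\ls/k)^k\longrightarrow1/\rs\qquad(k\to\infty).\]
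The bundle price $1$ earns $1$, and the revenue of the price $2$ tends to $2h_2(\ls)=1$. The prices $3$ and $4$ earn at most $4\PP(Y\geq3)\to4h_3(\ls)<0.95$. An integer price $d\geq5$ earns at most $\ls^d/(d-1)!<1$. Hence $BRev\to1$.
\end{proof}

The same two revenues arise for a constrained additive buyer with values in $\{0,1\}$. Add an item $0$ that is always worth $1$, and let $\mathcal I$ consist of $\{0\}$ and all subsets of $[k]$.

In the next two examples we write $N=N_{\cc}$ and $P_j=\PP(N=j)$, and we abbreviate $h_d(\cc)$ to $h_d$.

\begin{proof}[Proof of Theorem \ref{thm:lim}(a)]
Each of the items $1,\dots,k$ is active with probability $\cc/k$, and an extra item $0$ is active with probability $1/6$. Inactive items add no value. A set with $j$ active items from $[k]$ is worth $\min(8,j)$, or $\min(8,1+7j/8)$ if it also contains an active item $0$. Both expressions are nondecreasing and concave in $j$, and their difference $(1-j/8)_+$ is nonnegative and nonincreasing. So the valuation is monotone and submodular.

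The values are bounded, so we may compute in the limit $k\to\infty$. At an item price just below $1$ the buyer takes $\min(8,N)$ items if $N\geq1$. If $N=0$, she takes item $0$ when it is active. Thus
\[URev\geq\cc-\EE(N-8)_++P_0/6>2.665.\]
The bundle prices $2$ and $3$ earn $2h_2=3h_3=\rr\cc$, and the price $1$ earns at most $1$. The other possible values below $3$ are $15/8$ and $11/4$. As prices they earn $\frac{15}8(h_2+P_1/6)<1.46$ and $\frac{11}4(h_3+P_2/6)<1.48$. A price in $(3,4.5]$ earns at most $4.5(h_4+P_3/6)<1.41$, and a higher price earns at most $8h_5<1.05$. So $BRev=\rr\cc<0.558\cdot2.665$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lim}(b)]
Fix a large integer $n$ and put $y=1/(2n)$. Each item is worth $1$ with probability $\cc/k$, worth $y$ with probability $20/k$, and worth $0$ otherwise. As $k\to\infty$, the numbers of items of the first two kinds converge in total variation to $N$ and an independent Poisson variable $Z$ with mean $20$. The second moment of the total value stays bounded, so $BRev$ converges too. It is therefore enough to prove a strict inequality in the limit.

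Offer each item for $1$ and the whole bundle for $n+10y$, with ties broken in favor of the seller as usual. The buyer pays at least $\min(N,n)$, and she pays $n+10y$ when $N=n$ and $Z\geq10$. Chebyshev's inequality gives $\PP(Z\geq10)\geq0.8$. For large $n$ we have $\EE(N-n)_+\leq P_n\sum_{i\geq1}i(\cc/n)^i\leq3P_n/n$. So this menu earns at least $\cc+P_n/n$.

Now consider a bundle price $t$, which we may take to be a multiple of $y$. If $t\geq4$, a sale requires $N\geq0.9t$ or $yZ\geq0.1t$. The revenue is then at most $1.11/0.9+200y<\rr\cc$. Otherwise $t=d+jy$ with $0\leq d\leq3$ and $0\leq j<2n$, and the revenue is at most
\[(d+jy)\big(h_{d+1}+P_d\,\PP(Z\geq j)\big)+4\PP(Z\geq2n).\]
For large $n$ the first term is at most $\rr\cc$:
\begin{itemize}
\item for $j=0$ it equals $dh_d$;
\item for $1\leq j\leq\sqrt n$ it is at most $(d+o(1))(h_d-e^{-20}P_d)$;
\item for $j>\sqrt n$ it is at most $(d+1-y)h_{d+1}+4\PP(Z>\sqrt n)$, and $\PP(Z>\sqrt n)=o(y)$.
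\end{itemize}
Hence $BRev\leq\rr\cc+4\cdot20^{2n}/(2n)!=\rr\cc+o(P_n/n)$. For large $n$ this is less than $\rr(\cc+P_n/n)$.
\end{proof}

\section{Lower Bound}

We now prove the inequality of Theorem \ref{thm:sub}. Lemmas \ref{lem:shape} and \ref{lem:step} construct a family of potential functions. Lemma \ref{lem:tail} uses them to show that if a tail probability of a configuration function is at most that of a Poisson variable, then so are all the later ones. Lemma \ref{lem:mean} turns this into a bound on the mean in terms of the monopoly revenue. The reduction from subadditive buyers to configuration functions comes last.

Fix $d\geq1$. For a list $w$ of at most $d$ nonnegative numbers, define a function $G_w$ by
\[G_\emptyset=h_d,\qquad G_{w,t}=G_w+tG_w',\]
where $(w,t)$ is the list $w$ with $t$ appended. The order of the entries does not matter, and $1-G_w(x)$ is $e^{-x}$ times a polynomial. Let $B_w$ be $d$ minus the sum of the entries of $w$. For $b\in[0,1]$ put
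\[\tau_w(b)=\inf\{x\geq0:G_w(x)\geq b\}\in[0,\infty],\qquad U_w(b)=B_wb-\int_0^{\tau_w(b)}(b-G_w).\]
Since $xh_d'(x)=d\,h_{d+1}'(x)$, integration by parts gives
\begin{equation}\label{eq:U0}
U_\emptyset(h_d(x))=d\big(h_d(x)-h_{d+1}(x)\big),\qquad U_\emptyset(0)=U_\emptyset(1)=0.
\end{equation}

\begin{lemma}\label{lem:shape}
Let $w$ have at most $d-1$ entries, let $\gamma=\tau_w(1)$, and let $t\geq0$.
\begin{enumerate}
\item[(i)] $G_w(0)=0$, $G_w'>0$ on $(0,\gamma)$, and $G_w(x)\to1$ as $x\to\gamma$.
\item[(ii)] There is $y\in[0,\gamma]$ such that $G_{w,t}'>0$ on $(0,y)$, while $G_{w,t}$ is nonincreasing and at least $1$ on $[y,\gamma)$.
\item[(iii)] $U_{w,t}\leq U_w$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_w'(x)=e^{-x}q_w(x)$. Then $q_\emptyset=x^{d-1}/(d-1)!$ and $q_{w,t}=(1-t)q_w+tq_w'$. If a real polynomial $q$ has only real roots, then so does every nonzero real combination of $q$ and $q'$, by Rolle's theorem. Hence $G_w'$ is log-concave on every interval on which it is positive.

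Statement (i) is clear for the empty list. Assume it for $w$. On $(0,\gamma)$ we have $G_{w,t}\geq G_w$ and
\[G_{w,t}'=G_w'\cdot\big(1+tG_w''/G_w'\big),\]
where the second factor is nonincreasing. Let $y$ be the infimum of the points at which this factor is nonpositive, or $\gamma$ if there are none. On $[y,\gamma)$ the function $G_{w,t}$ is nonincreasing and dominates a function that tends to $1$. This proves (ii). It also shows that $\tau_{w,t}(1)\leq y$. Since $h_d$ vanishes to order $d$ at $0$, statement (i) follows for $(w,t)$ whenever that list has at most $d-1$ entries. So (i) and (ii) hold by induction.

For (iii), the identity $\int_0^{\tau_w(b)}G_w'=b$ gives
\[U_w(b)=B_{w,t}\,b-\int_0^{\tau_w(b)}(b-G_{w,t}).\]
We have $\tau_{w,t}(b)\leq\tau_w(b)$, and by (ii) the integrand is nonpositive between these two points.
\end{proof}

\begin{lemma}\label{lem:step}
Let $w$ have $d-1$ entries and $B_w\geq0$, and let $0\leq a<1$. There is an affine function $\ell$, with $\ell\geq U_w$ on $[0,1]$, such that each $b\in[a,1]$ satisfies one of the following.
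\begin{enumerate}
\item[(A)] $\ell(b)\leq B_w(b-a)$.
\item[(B)] $\ell(b)\leq t(b-a)+U_{w'}(b)$ for some $t\in[0,B_w]$, where $w'$ is the list $(w,t)$ with a smallest entry deleted.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=\tau_w(a)$ and $\ell(b)=B_wb-\int_0^x(b-G_w)$. Among all upper limits in $[0,\tau_w(1)]$, the integral of $b-G_w$ is largest for $\tau_w(b)$. So $\ell\geq U_w$. If $a=0$, then $x=0$ and (A) holds.

Let $a>0$ and put $t=(b-a)/G_w'(x)$, so that $G_{w,t}(x)=b$. We claim that
\begin{equation}\label{eq:below}
G_{w,t}\leq b\ \text{ on }[0,x],\qquad U_{w,t}(b)=B_{w,t}\,b-\int_0^x(b-G_{w,t}).
\end{equation}
Take $y$ and $\gamma$ from Lemma \ref{lem:shape}, and note that $x<\gamma$. If $x\leq y$, then $G_{w,t}$ increases strictly on $[0,x]$ and the claim follows. If $x>y$, then $b=1$ and $G_{w,t}=1$ on $[x,\gamma)$. By analyticity $G_{w,t}=1$ everywhere, and the claim holds again.

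Since $\int_0^xG_w'=a$, the identity in \eqref{eq:below} reads $\ell(b)=t(b-a)+U_{w,t}(b)$. Lemma \ref{lem:shape}(iii), applied to $w'$ and the deleted entry, gives $U_{w,t}\leq U_{w'}$. So (B) holds if $t\leq B_w$. If $t>B_w$, then $G_w+B_wG_w'\leq G_{w,t}\leq b$ on $[0,x]$. Integrating gives $B_wa\leq\int_0^x(b-G_w)$, which is (A).
\end{proof}

\begin{lemma}\label{lem:tail}
Let $f$ be a configuration function, $d\geq1$ and $x\geq0$. If $\PP(f\geq d)\leq h_d(x)$, then $\PP(f\geq j)\leq h_j(x)$ for all $j\geq d$.
\end{lemma}

\begin{proof}
Let $w$ have $d-1$ entries and $B_w\geq0$. Put $\phi_w(0)=0$ and
\[\phi_w(j)=d-(\text{the sum of the $d-j$ largest entries of $w$}),\qquad1\leq j\leq d.\]
Then $\phi_w$ is nondecreasing and $\phi_w(1)=B_w$. For $t$ and $w'$ as in (B), we have $B_{w'}\geq0$ and
\begin{equation}\label{eq:phi}
\phi_w(j)\geq\phi_{w'}(j)\quad(0\leq j\leq d),\qquad\phi_w(j+1)\geq t+\phi_{w'}(j)\quad(0\leq j<d).
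\end{equation}
For $j=0$ the second inequality says that $t\leq B_w$. For $j\geq1$, both follow because the $d-j$ largest entries of $w'$ are the $d-j$ largest entries of $(w,t)$.

Let $A$ and $A_1,\dots,A_k\subseteq A$ be measurable sets of types, where membership in $A_i$ does not depend on $x_i$. Let $H$ be the number of indices $i$ with $X\in A\setminus A_i$, and suppose that $H\leq d$ for every type. We show by induction on $k$ that, for all $w$ as above,
\begin{equation}\label{eq:main}
\EE\,\phi_w(H)\geq U_w(\PP(A)).
\end{equation}
If $\PP(A)\in\{0,1\}$, the right side is nonpositive by \eqref{eq:U0} and Lemma \ref{lem:shape}(iii). This covers $k=0$. Otherwise let $a=\PP(A_1)<1$ and take $\ell$ from Lemma \ref{lem:step}.

Fix the value of $X_1$, and let $b\geq a$ be the conditional probability of $A$. Write $H=J+H'$, where $J$ is the indicator of $A\setminus A_1$. The conditional mean of $J$ is $b-a$. In case (A) we use $\phi_w(H)\geq B_wJ$. In case (B) we use $\phi_w(H)\geq tJ+\phi_{w'}(H')$, which is \eqref{eq:phi}, and apply the induction hypothesis to the other $k-1$ coordinates. In both cases the conditional mean of $\phi_w(H)$ is at least $\ell(b)$. Averaging over $X_1$ gives $\EE\,\phi_w(H)\geq\ell(\PP(A))$, and \eqref{eq:main} follows.

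Now take $A=\{f\geq d\}$ and $A_i=\{f_i\geq d\}$. If $H>0$, then $f=d$ and $H=\sum_i(f-f_i)\leq d$. Choose $\lambda\leq x$ with $\PP(A)=h_d(\lambda)$. With $w=(0,\dots,0)$, \eqref{eq:main} and \eqref{eq:U0} give
\[d\,\PP(f=d)\geq d\,\PP(H>0)\geq d\big(h_d(\lambda)-h_{d+1}(\lambda)\big).\]
Hence $\PP(f\geq d+1)\leq h_{d+1}(\lambda)\leq h_{d+1}(x)$. Repeat the argument with $d+1$ in place of $d$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $f$ be a configuration function with $d\,\PP(f\geq d)\leq R$ for all $d\geq1$. Then $\EE f\leq R/\rs$. If $R\geq2.4$, then $\EE f\leq1.786R$.
\end{lemma}

\begin{proof}
Put
\[e_d(x)=\sum_{i\geq d}h_i(x)=x-d+1+e^{-x}\sum_{i=0}^{d-2}(d-1-i)\frac{x^i}{i!}.\]
For integers $d>R$ and $0\leq j<d$, Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:sum}
\EE f=\sum_{i\geq1}\PP(f\geq i)\leq j+R\sum_{j<i<d}\frac1i+e_d\big(h_d^{-1}(R/d)\big).
\end{equation}
The ratio $e_d'(x)/h_d'(x)=\PP(N_x\geq d-1)/\PP(N_x=d-1)$ is a power series in $x$ with positive coefficients, so it is increasing. The right side of \eqref{eq:sum} is therefore convex in $R$. To bound it by a multiple of $R$ on a segment, it is enough to check the end points.

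For $0\leq R\leq1$ take $d=2$ and $j=0$. The bound is $0$ at $R=0$, and at $R=1$ it is $1+e_2(\ls)=1/\rs$.

For $1\leq R\leq9$ we use Table \ref{tab:mean}. For each end point it lists a number $x$ with $h_d(x)\geq R/d$. The last column is $\big(j+R\sum_{j<i<d}1/i+e_d(x)\big)/R$, rounded up.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l||l}
\hline
Segment of $R$ & $d$ & $j$ & $x$ at the end points & Ratio at the end points\\
\hline
$[1,1.5]$ & 2 & 1 & $\ls$, 2.7 & $1/\rs$, 1.845\\
$[1.5,2]$ & 3 & 1 & 2.7, 3.5 & 1.844, 1.834\\
$[2,2.4]$ & 3 & 2 & 3.5, 4.3 & 1.834, 1.828\\
$[2.4,3]$ & 4 & 2 & 4.176, 5.2 & 1.786, 1.783\\
$[3,3.2]$ & 4 & 3 & 5.2, 5.6 & 1.783, 1.785\\
$[3.2,4.2]$ & 5 & 3 & 5.5, 7.2 & 1.757, 1.752\\
$[4.2,6]$ & 7 & 4 & 7.4, 10 & 1.768, 1.719\\
$[6,9]$ & 10 & 6 & 10.5, 15 & 1.736, 1.720\\
\hline
\end{tabular}
\caption{Upper bounds on $\EE f/R$}
\label{tab:mean}
\end{table}

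Finally, let $R>9$ and $\kappa=1.786$, and suppose that $\EE f>\kappa R$. Increasing $R$ preserves the hypothesis, so we may assume that $\EE f=\kappa R$. We have $\PP(f\leq t)\geq1-R/t$ for all $t>0$. With $K=Re^{\kappa-1}$, inequality \eqref{eq:var} gives
\[(K-\kappa R)^2+\kappa R\geq\EE(K-f)^2\geq2\int_R^K(K-t)\Big(1-\frac Rt\Big)dt=K^2-R^2-2RK(\kappa-1).\]
This simplifies to $\kappa\geq R(2e^{\kappa-1}-1-\kappa^2)$. The right side exceeds $9\cdot0.199>\kappa$, a contradiction.
\end{proof}

It remains to pass from configuration functions to buyers.

\begin{restated}
Every buyer with a monotone subadditive valuation over independent items satisfies $BRev\geq\rs\,URev$.
\end{restated}

\begin{proof}
Fix an item price $p>0$. Call $S$ good if $v(x,T)\geq p|T|$ for every $T\subseteq S$, and let $f$ be the resulting configuration function. The purchased set $D_p$ is good. Indeed, for $T\subseteq D_p$, optimality of $D_p$ and subadditivity give
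\[p|T|\leq v(X,D_p)-v(X,D_p\setminus T)\leq v(X,T).\]
So the price $p$ earns at most $p\,\EE f$. By monotonicity, $v(X,[k])\geq pf$. Lemma \ref{lem:mean} now gives
\[BRev\geq p\max_{d\geq1}d\,\PP(f\geq d)\geq\rs\,p\,\EE f.\qedhere\]
\end{proof}

\section{Lower Bound for Matroids}

For a matroid buyer the relevant configuration function is the rank of a random set. Lemma \ref{lem:mean} already gives the ratio $\rr$ when the expected rank exceeds $4.3$. For smaller expected ranks we use only the bundle prices $1$, $2$ and $3$. Lemma \ref{lem:free} treats the free matroid, with the help of two classical results. Lemma \ref{lem:line} is the step that reduces a general matroid to this case.

\begin{lemma}\label{lem:quote}
(a) (Hoeffding \cite{hoeffding}) Let $g$ be any function. Among sums $Y$ of $k$ independent Bernoulli variables with a given mean, the minimum of $\EE g(Y)$ is attained when all the success probabilities outside $\{0,1\}$ are equal.

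(b) (Anderson and Samuels \cite{as}) If $Y$ is binomial with $n$ trials and mean $\mu$, and $d-1\leq\mu n/(n+1)$, then $\PP(Y\geq d)\geq h_d(\mu)$.
\end{lemma}

\begin{lemma}\label{lem:free}
Let $Y$ be a sum of independent Bernoulli variables with $\EE Y\geq c\geq0$. If $c\leq\cc$, then $d\,\PP(Y\geq d)\geq\rr c$ for some $d\in\{1,2\}$. If $\cc\leq c\leq4.3$, the same holds for some $d\in\{2,3\}$.
\end{lemma}

\begin{proof}
After lowering the success probabilities we may assume that $\EE Y=c$. For $c\leq1.29$ we have $\PP(Y\geq1)\geq1-e^{-c}\geq0.561c$. For larger $c$, draw the price $d$ with the probability $\alpha_d$ given in Table \ref{tab:free}. It is enough to show that this random price earns at least $\rr c$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c||l}
\hline
Segment of $c$ & $(\alpha_1,\alpha_2,\alpha_3)$ & $\min_s\rho_s(c)/c$ at the end points\\
\hline
$[1.29,1.45]$ & $(0.45,\,0.55,\,0)$ & 0.563, 0.560\\
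$[1.45,1.65]$ & $(0.32,\,0.68,\,0)$ & 0.560, 0.561\\
$[1.65,\cc]$ & $(0,\,1,\,0)$ & 0.579, $\rr$\\
$[\cc,3]$ & $(0,\,0.1,\,0.9)$ & $\rr$, 0.572\\
$[3,4.3]$ & $(0,\,0,\,1)$ & 0.576, 0.5599\\
\hline
\end{tabular}
\caption{Random prices for sums of Bernoulli variables; ratios are rounded down}
\label{tab:free}
\end{table}

By Lemma \ref{lem:quote}(a) we may assume that $Y=s+Y'$, where $s\geq0$ is an integer and $Y'$ is binomial with $n$ trials and mean $\mu=c-s$. We claim that $\PP(Y\geq d)\geq h_{d-s}(\mu)$ for every price $d$ in use. This is immediate if $d-s\leq1$.

If $d-s=2$, then $\mu\geq1.29$, and Lemma \ref{lem:quote}(b) applies unless $n=2$, or $n=3$ and $\mu<4/3$. In these two cases $\PP(Y'\geq2)/\mu^2$ equals $1/4$ or $1/3-2\mu/27$, so it exceeds $0.23$. On the other hand, $h_2(\mu)/\mu^2=\int_0^1te^{-\mu t}dt<0.223$.

If $d-s=3$, then $\mu\geq\cc$, and Lemma \ref{lem:quote}(b) applies unless $n=3$. In that case $\PP(Y'\geq3)=(\mu/3)^3>0.69>h_3(3)\geq h_3(\mu)$. This proves the claim.

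The revenue is thus at least
\[\rho_s(c)=\sum_d\alpha_d\,d\,h_{d-s}(c-s).\]
If $s$ is at least the largest price in use, the sale is certain and the revenue exceeds $\rr c$. For smaller $s$, the function $\rho_s$ is concave on the segment, because $c\geq d-1$ for every price in use. So the end point values in Table \ref{tab:free} complete the proof.
\end{proof}

A matroid is \emph{simple} if it has no loops and no parallel elements. Its elements are then called points and its flats of rank two are called lines. A line is \emph{long} if it has at least three points. We write $\cl$ for the closure. In the next lemma $Q$ is a random set that contains each point $e$ independently with probability $p_e\in(0,1)$, and $f$ is the rank of $Q$.

\begin{lemma}\label{lem:line}
Suppose that a simple matroid has a long line, that $c=\EE f\geq\cc$, and that $2\PP(f\geq2)<\rr c$. Then there is a simple matroid with fewer points on long lines, and a choice of probabilities in $(0,1)$, whose random rank $\tilde f$ satisfies
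\[\EE\tilde f=c,\qquad\PP(\tilde f\geq d)\leq\PP(f\geq d)\quad\text{for }d=2,3.\]
\end{lemma}

\begin{proof}
Among the points on long lines, choose $i$ with the smallest probability. Let $Q'=Q\setminus\{i\}$, let $f'$ be its rank, and let $\delta=\PP(i\notin\cl Q')>0$. Delete $i$ and add a coloop with probability $p_i\delta$. The new matroid is simple and has fewer points on long lines. We have $\EE\tilde f=\EE f'+p_i\delta=c$ and
\[\PP(f\geq d)-\PP(\tilde f\geq d)=p_i\Big(\PP(f'=d-1,\ i\notin\cl Q')-\delta\,\PP(f'=d-1)\Big).\]
For $d=2$ this is nonnegative, since no single other point spans $i$. For $d=3$ we must show that
\begin{equation}\label{eq:goal}
(1-\delta)\,\PP(f'=2,\ i\notin\cl Q')\geq\delta\,\PP(f'=2,\ i\in\cl Q').
\end{equation}

The lines through $i$ partition the other points into classes $C_1,\dots,C_m$. Let $o_e=p_e/(1-p_e)$ be the odds of $e$, and put
\[u_j=\sum_{e\in C_j}o_e,\qquad y_j=\prod_{e\in C_j}(1+o_e)-1-u_j,\qquad u=\max_ju_j,\qquad\sigma=\sum_{j<l}u_ju_l.\]
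Let $\pi=\PP(Q'=\emptyset)$. The event on the right of \eqref{eq:goal} says that $Q'$ has at least two points and lies in one class. Its probability is $\pi\sum_jy_j$. The event on the left occurs whenever $Q'$ consists of two points from different classes, so its probability is at least $\pi\sigma$. If $i\notin\cl Q'$, then $Q'$ has at most one point in each class. Hence
\[\frac1\delta\geq\prod_j\frac{1+u_j+y_j}{1+u_j}\geq1+\frac{\sum_jy_j}{1+u}.\]
So \eqref{eq:goal} holds if $\sigma\geq1+u$. We assume that $\sigma<1+u$ and derive a contradiction.

Let $L$ be a line through $i$ whose class has total odds $u$. Let $W=u+o_i$ be the total odds on $L$, let $V$ be the total odds off $L$, and let $s=\sum_{e\notin L}p_e\leq V$. We have
\[\sigma\geq uV\qquad\text{and}\qquad\sigma=\tfrac12\sum_ju_j(u+V-u_j)\geq\tfrac12(u+V)V.\]
Let $g=(1+\sqrt5)/2$. If $V\geq g$, then $\sigma\geq1+u$, by the first bound when $u\geq g$ and by the second when $u\leq g$. Therefore
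\begin{equation}\label{eq:V}
s\leq V<g<1.6181,\qquad u(V-1)<1.
\end{equation}

Put $\beta=\PP(Q\cap L=\emptyset)\geq e^{-W}$ and $z=\beta(2+W)$. The expected rank of $Q\cap L$ is $2-z$, so $c\leq2-z+s$. In particular $z\leq s-0.65$. Also $W\geq\EE|Q\cap L|\geq c-s>1$. It follows that
\[\PP(f\leq1)=\PP(Q=\emptyset)(1+W+V)\leq ze^{-s}\,\frac{1+W+V}{2+W}\leq1.21\,ze^{-s}.\]
By hypothesis, $\PP(f\leq1)>1-0.28c\geq0.44-0.28s+0.28z$. Together these give
\begin{equation}\label{eq:contra}
0.28s+z\,(1.21e^{-s}-0.28)>0.44.
\end{equation}
If the expression in parentheses is nonnegative, the left side is at most
\[1.21(s-0.65)e^{-s}+0.182\leq1.21e^{-1.65}+0.182<0.42.\]
So that expression is negative, and \eqref{eq:contra} forces $s>11/7$. By \eqref{eq:V}, $u<7/4$. A long line through $i$ has two other points, and each has odds at least $o_i$. Thus $o_i\leq u/2$ and $W<21/8$, which gives $z\geq e^{-W}(2+W)>1/3$. The left side of \eqref{eq:contra} is now at most $0.28s+(1.21e^{-s}-0.28)/3$. This is increasing for $s>11/7$, and at $s=1.6181$ it is below $0.4398$. We have reached a contradiction.
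\end{proof}

\begin{restated}
Every buyer who has independent item values and is additive subject to a matroid constraint satisfies $BRev\geq\rr\,URev$.
\end{restated}

\begin{proof}
Fix an item price $p>0$. Let $Q=\{i:X_i\geq p\}$, let $f$ be its rank, and let $c=\EE f$. The buyer purchases an independent subset of $Q$, so the price $p$ earns at most $pc$. The bundle is worth at least $pf$. It is therefore enough to prove that
\[R:=\max_{d\geq1}d\,\PP(f\geq d)\geq\rr c.\]
By continuity we may assume that all the inclusion probabilities of $Q$ lie in $(0,1)$. Delete the loops, and replace each parallel class by one point that is present when some member of the class is. This does not change the law of $f$, so we may assume that the matroid is simple.

If $c\leq\cc$, note that $\PP(f\geq d)=\PP(|Q|\geq d)$ for $d=1,2$, and that $\EE|Q|\geq c$. Lemma \ref{lem:free} gives the result.

Let $\cc\leq c\leq4.3$, and suppose that $d\,\PP(f\geq d)<\rr c$ for both $d=2$ and $d=3$. Lemma \ref{lem:line} preserves $c$ and both inequalities, so we can apply it until no long line remains. At that point every set of at most three points is independent. Hence $\PP(f\geq d)=\PP(|Q|\geq d)$ for $d=2,3$, which contradicts Lemma \ref{lem:free}.

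Finally, let $c>4.3$. The rank $f$ is a configuration function whose good sets are the independent subsets of $Q$. Lemma \ref{lem:mean} gives $c\leq1.786\max(R,2.4)$. Since $1.786\cdot2.4<4.3$, we conclude that $R\geq c/1.786>\rr c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{as} T. W. Anderson and S. M. Samuels. Some inequalities among binomial and Poisson probabilities. In \emph{Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 1--12, 1967.

\bibitem{bilw} M. Babaioff, N. Immorlica, B. Lucier, and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{J. ACM}, 67(4), 2020.

\bibitem{bobkov} S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25:206--214, 1997.

\bibitem{bg} S. G. Bobkov and F. G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Relat. Fields}, 114:245--277, 1999.

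\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. \emph{Random Structures Algorithms}, 16:277--292, 2000.

\bibitem{book} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{gh} Y. Giannakopoulos and J. Hahn. On the power of determinism in multi-item auctions. arXiv:2609.35711, 2026.

\bibitem{hn} S. Hart and N. Nisan. Approximate revenue maximization with multiple items. \emph{J. Econom. Theory}, 172:313--347, 2017.

\bibitem{hoeffding} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27:713--721, 1956.

\bibitem{huang} Y. Huang. A Bulow--Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973, 2026.

\bibitem{kupfer} R. Kupfer. A note on the ratio of revenues between selling in a bundle and separately. arXiv:1611.09613, 2016.

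\bibitem{ly} X. Li and A. C.-C. Yao. On revenue maximization for selling multiple independently distributed items. \emph{Proc. Natl. Acad. Sci. USA}, 110:11232--11237, 2013.

\bibitem{margulis} G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. \emph{Problemy Peredachi Informatsii}, 10(2):101--108, 1974.

\bibitem{myerson} R. B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6:58--73, 1981.

\bibitem{rw} A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. \emph{ACM Trans. Econ. Comput.}, 6(3--4), 2018.

\bibitem{tal93} M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.}, 3:295--314, 1993.

\bibitem{tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

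\end{thebibliography}

\end{document}
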